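# Spurious Minima of the Cramér–von Mises Distance in Location-Scale Models and Normal Mixtures

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Minimum distance estimates are computed by iteration, and an iteration may stop at a local minimum. Woodward, Parr, Schucany and Gray (1983) studied the minimum Cramér–von Mises distance estimator (MDE) as an alternative to maximum likelihood for crop proportions. They noted that the normal mixture likelihood, which has singularities (Day, 1969), may devote a whole component to one observation. Woodward and Eslinger (1983) fitted a single normal distribution to 1000 samples from each of 25 starting values. Their Hellinger iteration often failed, while the Cramér–von Mises iteration converged every time. It is natural to ask whether the Cramér–von Mises distance, which is bounded, is free of false solutions.

In this report we show that it is not, and we count them. For a class of log-concave location-scale models, when the model is true, the number of spurious local minima has a Poisson limit with an explicit mean. The probability that the minimum is unique tends to

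- $\exp(2\sqrt2-2-\pi/2)=.476$ for the normal model,
- $9/16$ for the logistic model,
- $1/2$ for the two-parameter Weibull model.

Each spurious minimum fits two adjacent observations almost exactly and ignores the rest. Minima of this kind have the same limit law when the model is false, under a standard regularity condition on the data distribution. For well separated normal mixtures with sufficiently unequal variances, we obtain a Poisson lower bound on the number of local minima that give the wrong mixing proportion.

The asymptotic theory of Bolthausen (1977) and Parr and Schucany (1980) concerns the global minimizer. The closest result known to us is that of Reeds (1985), who proved that the number of false maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$. Those maxima come from outliers, and they disappear when scale is also estimated (Copas, 1975). Ours come from small spacings and involve the scale parameter in an essential way.

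The distance is a least squares criterion with a sigmoid link. For such criteria, Auer, Herbster and Warmuth (1996) used saturation of the link to construct data sets with many local minima. Mei, Bai and Montanari (2018) proved uniqueness of the local minimum, with high probability, for a binary regression model on a bounded parameter set. The minima counted here leave every bounded set.

## 2. The Distance and Its Stationary Points

Let $Y_1<\dots<Y_n$ be the order statistics of a random sample from $G$. The projection model is $F((x-\mu)/\sigma)$, where $F$ has density $f$ and quantile function $Q$. Put $\beta=1/\sigma$, $\alpha=-\mu/\sigma$ and

$$z_j=\alpha+\beta Y_j,\qquad v_j=F(z_j),\qquad u_j=(j-\tfrac12)/n,\qquad q_j=Q(u_j).$$

The MDE minimizes

$$W=\sum_{j=1}^n (v_j-u_j)^2 .$$

Let $w_j=(v_j-u_j)f(z_j)$, which has the sign of $z_j-q_j$. A point is stationary if and only if

$$\sum_j w_j(c_0+c_1z_j)=0\quad\text{for all }c_0,c_1. \tag{2.1}$$

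In a good fit nearly all the $z_j$ lie in $[q_1,q_n]$. We call a fit *two-point* if exactly two of them do.

Write $\psi(u)=f(Q(u))$ and $m=\min(u,1-u)$. We use the following conditions.

**(LC)** The density $f$ is positive, continuously differentiable and log-concave on the real line, and $\psi(u)\le Cm\log(1/m)$.

**(T)** With $R_n=Q(1-1/n)-Q(1/n)$, there are $\kappa\in[0,1]$ and $\rho\in(0,1]$ such that for every $t>0$,
$$-Q(n^{-t})/R_n\to\kappa t^\rho,\qquad Q(1-n^{-t})/R_n\to(1-\kappa)t^\rho .$$

**(R)** $G$ is concentrated on an open interval, on which it has a positive density $g$, and $\log g(G^{-1}(u))$ is a Lipschitz function of $\operatorname{logit}u$.

Notes:

1) Under (LC), $\psi$ is concave and vanishes at 0 and 1. Hence $\psi(u)/u$ is nonincreasing and $\psi(u)/(1-u)$ is nondecreasing; that is, $F$ and $1-F$ are log-concave. It follows that
$$\psi(u)\ge cm,\qquad |Q(u)|\le C\log(1/m),\qquad |f'(Q(u))|\le\psi(u)^2/m. \tag{2.2}$$

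2) Condition (R) is the Lipschitz form of a condition of Csörgő and Révész (1978). It holds for $F$ itself under (LC). It also holds for the $t$, double exponential, chi-square and Weibull distributions, and for finite normal mixtures.

3) The conditions are preserved by the reflection $x\to-x$, which exchanges $\kappa$ and $1-\kappa$.

The Poisson mean will be

$$\lambda=I(\kappa)+I(1-\kappa),\qquad I(\kappa)=\int_0^1\frac{\kappa\rho\,t^{\rho-1}\,dt}{\kappa(2-t)^\rho+(1-\kappa)2^\rho}. \tag{2.3}$$

Table 1 gives three cases, each of which satisfies (LC) and (T). The last is the Weibull model with known threshold, on the logarithmic scale. Taking logarithms does not change $W$.

**Table 1. Limiting Mean Number of Spurious Minima**

| Projection model | $\kappa$ | $\rho$ | $\lambda$ | $e^{-\lambda}$ |
|---|---|---|---|---|
| Normal | 1/2 | 1/2 | $\pi/2+2-2\sqrt2$ | .476 |
| Logistic | 1/2 | 1 | $2\log(4/3)$ | 9/16 |
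| Weibull, $F(z)=1-\exp(-e^z)$ | 1 | 1 | $\log 2$ | 1/2 |

The denominator in (2.3) lies between 1 and $2-\kappa t^\rho$. Thus $1/e\le e^{-\lambda}\le 9/16$ for every model satisfying (LC) and (T).

## 3. Asymptotic Distribution Theory for Two-Point Minima

Assume (LC), (T) and (R). Put

$$\Lambda=\log n,\qquad L=\lceil\Lambda^2\rceil,\qquad M=\exp(\Lambda^{1/5}),\qquad K=\lceil\exp(\Lambda^{1/4})\rceil .$$

All statements are for large $n$, so that $M$ exceeds any fixed power of $\Lambda$, and $K$ any fixed power of $M$. Let $j^*=\min(j,n-j)$, and call $k$ *central* if $k^*\ge K$. Let $d_j=Y_{j+1}-Y_j$ and $\Delta_j=q_{j+1}-q_j$, so that $\Delta_j\asymp1/(n\psi(u_j))$.

Represent $U_j=G(Y_j)$ as $\Gamma_j/\Gamma_{n+1}$, where $\Gamma_j=E_0+\dots+E_{j-1}$ and the $E_j$ are independent standard exponentials. Given $\varepsilon>0$, there is a $C$ for which the following event $\Omega_n$ has probability at least $1-\varepsilon$.

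(a) $\Gamma_{n+1}/n\in[1/2,2]$, and $|\operatorname{logit}U_j-\operatorname{logit}u_j|$ is at most $C$ for all $j$ and is uniformly $o(1)$ for $j^*\ge K/2$.

(b) $1/(Cj^*\log^2(j^*+1))\le E_j\le C\log(j^*+1)$ for $1\le j<n$.

(c) Any $L$ or more consecutive $E_j$ have average at least $1/2$.

(d) No central $k$ has both $E_k\le M/k^*$ and $\min(E_{k-1},E_{k+1})\le M^2/k^*$.

Part (a) follows from the strong law, applied from each end of the sample. Parts (b) and (c) follow from union and Chernoff bounds, and (d) fails with probability $O(M^3/K)$. The constants $c,C$ below may depend on $\varepsilon$, but not on $n$ or on indices.

By (a), (R) and the mean value theorem, on $\Omega_n$,

$$d_{k\pm1}/d_k\asymp E_{k\pm1}/E_k, \tag{3.1}$$

and the ratio of the two sides tends to 1 uniformly over central $k$. The same comparison holds for all spacings within $L+2$ places of a central $k$. With (b) and (c) it gives

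$$Y_{k-1}-Y_{k-1-L}\ge c\Lambda d_{k-1},\qquad Y_{k+2+L}-Y_{k+2}\ge c\Lambda d_{k+1}. \tag{3.2}$$

**Lemma 1:** Every stationary point has a *crossing*, that is, an index $k$ with $q_k\le z_k<z_{k+1}\le q_{k+1}$.

*Proof:* Suppose not. Let $i$ be the first index with $z_i\ge q_i$, or $i=n$ if there is none. Then $w_j(z_j-z_i)>0$ for every $j\ne i$, contrary to (2.1). ∎

Given a crossing $k$, put $T_j=w_j(z_j-z_k)$, so that $\sum T_j=0$. For central $k$ define the thresholds

$$\ell_k^\pm=Q\Big(\frac{M^{\mp1}}{nk}\Big),\qquad r_k^\pm=Q\Big(1-\frac{M^{\mp1}}{n(n-k)}\Big).$$

These satisfy $\ell_k^+<\ell_k^-<q_1$ and $q_n<r_k^-<r_k^+$.

**Lemma 2:** Let $k$ be a central crossing with $T_{k-1},T_{k+2}\le\Lambda^9/n^2$. If $v_{k-1}\le u_k-M/n$ and $v_{k+2}\ge u_{k+1}+M/n$, then $z_{k-1}\le\ell_k^-$ and $z_{k+2}\ge r_k^-$.

*Proof:* Write $u=u_k$ and $v=v_{k-1}$. Since $\psi(s)/s$ is nonincreasing, $\psi(v)(Q(u)-Q(v))\ge v\log(u/v)$. Therefore
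$$T_{k-1}\ge\tfrac12(u-v)\,v\log(u/v)\ge v(u-v)^2/(2u).$$
If $v\ge u/2$, this is at least $M^2/(4n^2)$, which is impossible. So $T_{k-1}\ge uv/8$, and $v\le M/(nk)$. Since $T_{k+2}\ge w_{k+2}(z_{k+2}-z_{k+1})$, the other bound follows by reflection. ∎

Let $A_k^\pm=(q_k-\ell_k^\pm)/\Delta_k$ and $B_k^\pm=(r_k^\pm-q_{k+1})/\Delta_k$. Both are at least $cK$. For $\theta>0$ define the events

$$D_k^\pm(\theta)=\{E_{k-1}\ge\theta A_k^\pm E_k,\ \ E_{k+1}\ge\theta B_k^\pm E_k\}.$$

**Lemma 3:** For either sign, the number of central $k$ for which $D_k^\pm(\theta)$ occurs has mean tending to $\lambda/\theta$ and is asymptotically Poisson with that mean. If $k$ is restricted to $[n^\gamma,n^{1-\gamma}]$, where $0<\gamma<1/2$, the same holds with $\lambda$ replaced by the part of the integral $I(\kappa)$ over $[\gamma,1-\gamma]$.

*Proof:* Dropping the sign, we have uniformly in $k$
$$\pi_k=P(D_k)=\frac1{1+\theta(A_k+B_k)}\sim\frac{\Delta_k}{\theta(r_k-\ell_k)}. \tag{3.3}$$
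For $k\le n/2$ write $k=n^{1-t}$. The limits in (T) are locally uniform by monotonicity, so
$$(r_k-\ell_k)/R_n=\kappa(2-t)^\rho+(1-\kappa)2^\rho+o(1).$$
Also by (T), the measure with mass $\Delta_k/R_n$ at each such $t$ converges weakly to $\kappa\,d(t^\rho)$ on $[0,1]$. These $k$ therefore contribute $I(\kappa)/\theta$ to $\sum\pi_k$. By reflection, the others contribute $I(1-\kappa)/\theta$.

Each $D_k$ is independent of the family $\{D_j:|j-k|>2\}$. By Theorem 1 of Arratia, Goldstein and Gordon (1989), the total variation distance from the count to the Poisson law with the same mean is at most
$$2\sum_{|j-k|\le2}\pi_j\pi_k+2\sum_{0<|j-k|\le2}P(D_j\cap D_k).$$
The event $D_k\cap D_{k+1}$ is null, since $\theta^2B_kA_{k+1}>1$. On $D_k$ we have $E_k\le C\pi_k(E_{k-1}+E_{k+1})$. Conditioning on $E_{k-1},E_{k+1},E_{k+3}$ then gives $P(D_k\cap D_{k+2})\le C\pi_k\pi_{k+2}$. Since $\max\pi_k\le C/K$, the bound tends to 0. ∎

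For a given $k$ we use the affine coordinates

$$x=(z_k-q_k)/\Delta_k,\qquad y=(z_{k+1}-q_{k+1})/\Delta_k .$$

Fix $\eta\in(0,1/10)$, and let $S_k$ be the square $|x|,|y|\le\eta$.

**Lemma 4:** On $\Omega_n$, apart from an event of probability $o(1)$, every two-point stationary point has a central crossing $k$ for which $D_k^-(1-\eta)$ occurs. If the point is a local minimum, it lies in $S_k$.

*Proof:* By Lemma 1, the two values in $[q_1,q_n]$ are $z_k$ and $z_{k+1}$, where $k$ is the crossing.

If $k<K$, then $z_{k+2}>q_n$, and (3.1) gives $E_{k+1}/E_k\ge c(q_n-q_K)/\Delta_k$. The probability that this holds for some $k<K$ is at most $C(q_K-q_1)/(q_n-q_K)$, which tends to 0 by (T). The case $k>n-K$ is symmetric, so we may take $k$ central.

Now $T_j>0$ for $j\ne k,k+1$, and these terms sum to $-T_{k+1}\le C/n^2$. Lemma 2 gives $z_{k-1}\le\ell_k^-$ and $z_{k+2}\ge r_k^-$. Since $z_{k+1}-z_k\le\Delta_k$, it follows that $d_{k-1}/d_k\ge A_k^-$ and $d_{k+1}/d_k\ge B_k^-$. By (3.1), $D_k^-(1-\eta)$ occurs.

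At a local minimum, the second derivative of $W$ under dilation about $z_k$ is nonnegative:
$$\sum_j\{f(z_j)^2+(v_j-u_j)f'(z_j)\}(z_j-z_k)^2\ge0. \tag{3.4}$$
For $j<k$ the summand equals
$$-T_j\,(z_k-z_j)\Big\{\frac{f'(z_j)}{f(z_j)}-\frac{f(z_j)}{u_j-v_j}\Big\}.$$
Here $f(z_j)\le CM\Lambda/(nK)$ and $u_j-v_j\ge1/(4n)$. So the second fraction tends to 0, while the first is bounded below by a positive constant. By log-concavity,
$$(z_k-z_j)f'(z_j)/f(z_j)\ge\log\{f(z_k)/f(z_j)\},$$
and this tends to infinity because $f(z_k)\ge cK/n$. The summand is therefore at most $-H_nT_j$, where $H_n\to\infty$. The same argument applies for $j>k+1$.

Let $\tau=1+y-x\in(0,1]$. The summand with $j=k+1$ is at most $C\tau^2/n^2$, and $-T_{k+1}\ge c|y|\tau/n^2$. Thus (3.4) gives $|y|\le C/H_n$. By reflection, $|x|\le C/H_n$. ∎

**Lemma 5:** On $\Omega_n\cap D_k^+(1+3\eta)$, every fit in $S_k$ is two-point. The square contains exactly one stationary point, and it is a strict local minimum.

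*Proof:* On $S_k$ we have $z_{k+1}-z_k\ge(1-2\eta)\Delta_k$. Since $(1-2\eta)(1+3\eta)>1$, relation (3.1) gives
$$z_{k-1}\le\ell_k^+,\qquad z_{k+2}\ge r_k^+. \tag{3.5}$$
In particular, the fit is two-point.

Fix $j<k$. The partial derivatives of the affine function $z_j(x,y)$ are bounded by $C(1+|z_j-z_k|)\le C\log(1/v_j)$. By (LC) and (2.2), the function $(v_j-u_j)^2-u_j^2$ and its partial derivatives of order at most two are bounded by
$$C(k/n)\,v_j\log^4(1/v_j).$$

For the $L$ indices nearest to $k$ we use $v_j\le1/(Mnk)$. Their total contribution is at most $C\Lambda^6/(Mn^2)$. For the remaining $j<k$, concavity of $\log F$ and (3.2) give
$$\log v_j\le-c\Lambda\log(v_k/v_{k-1})\le-c\Lambda\log M,$$
so that $v_j\le n^{-10}$. The indices $j>k+1$ are treated by reflection.

Finally, (2.2) shows that $n(v_k-u_k)-x$ and $n(v_{k+1}-u_{k+1})-y$ tend to 0 with their first two derivatives. Hence
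$$n^2W=\text{constant}+x^2+y^2+o(1)\quad\text{in }C^2(S_k),$$
and the assertion follows. ∎

**Theorem 1:** Assume (LC), (T) and (R). Then the number $N_n$ of two-point local minima of $W$ converges in distribution to the Poisson law with mean $\lambda$, whatever $G$ may be. Moreover, $W/n\to1/3$ in probability, uniformly over the two-point stationary points.

*Proof:* We have $D_k^+(1+3\eta)\subset D_k^-(1-\eta)$. By Lemma 3, the probability that the larger event occurs without the smaller for some $k$ is $O(\eta)+o(1)$. By Lemmas 4 and 5, $N_n$ therefore equals the number of events $D_k^+(1+3\eta)$ that occur, except with probability $\varepsilon+O(\eta)+o(1)$. Apply Lemma 3 and let $\varepsilon,\eta\to0$.

For fixed $\delta>0$, the probabilities (3.3) with $k^*\ge\delta n$ sum to $O(1/R_n)=o(1)$. Thus, by Lemma 4, the crossings of all two-point stationary points have $k^*=o_P(n)$. At such a fit, either all but $o_P(n)$ of the $v_j$ exceed $u_n$, or all but $o_P(n)$ are below $u_1$. Hence $W/n\to\int_0^1u^2\,du=1/3$. ∎

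Since $\inf W\le n/12$, as is seen by letting $\beta\to0$, these minima are indeed spurious.

## 4. The Number of Minima When the Model Is True

We now show that there are no other spurious minima when $G$ belongs to the projection model. By equivariance we may take $G=F$.

On $\Omega_n$, (a) and (2.2) give $|Y_j-q_j|\le C$ for all $j$. Also, for $i<j$,
$$Y_j-Y_i=(U_j-U_i)\int_0^1\frac{ds}{\psi((1-s)U_i+sU_j)} .$$
By (a), replacing each $U$ by the corresponding $u$ in the integrand changes it by a bounded factor. Hence
$$\frac{Y_j-Y_i}{q_j-q_i}\asymp\frac{E_i+\dots+E_{j-1}}{j-i}. \tag{4.1}$$

**Lemma 6:** There is a $\beta_0$ such that, on $\Omega_n$, every stationary point with $\beta\ge\beta_0$ is two-point.

*Proof:* By (4.1) and (c), we can choose $\beta_0\ge2$ so that $z_j-z_i\ge4(q_j-q_i)$ whenever $j-i\ge L$. Let $k$ be a crossing. By reflection assume $k\le n/2$. Since $\beta d_k\le\Delta_k$, we have $\beta E_k\le C$.

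For $j\ge k+L$,
$$z_j-q_j\ge\tfrac34(z_j-z_k)>0. \tag{4.2}$$
Comparison with $z_{k+1}$ shows in the same way that $z_j<q_j$ for $j\le k-L$. So $T_j$ can be negative only if $|j-k|<L$, and then $v_j$ lies between $v_k$ and $u_j$. On this range $\psi$ varies by a factor of at most $CL$, so $|T_j|\le CL^3/n^2$. Since $\sum T_j=0$,
$$T_j\le CL^4/n^2\le\Lambda^9/n^2\quad\text{for every }j. \tag{4.3}$$

Let $[s_0,s_1]$ be either of the following intervals:

(i) $[Q(\tfrac12)+1,\ Q(\tfrac12)+2]$;

(ii) $[Q(n^{-1/2}),\ Q(n^{-1/4})]$, in the case $k<K$.

In both cases $u_{k+L}\le(1-c)F(s_0)$ and $s_0-z_k\ge c$. For (ii), the latter holds because $f/F\le C\Lambda$ to the right of $q_1$.

Suppose that $z_j\in[s_0,s_1]$. Then $v_j-u_j\ge cv_j$. This is immediate if $j<k+L$. Otherwise it follows from (4.2), since $f/F\ge c$ to the left of $s_1$. Consequently $T_j\ge cv_j^2\ge c/n$, contrary to (4.3).

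The interval thus contains no $z_j$. Since $z_n>q_n>s_1$, there is an $i\ge k$ with $z_i<s_0$ and $z_{i+1}>s_1$. We have $u_i<F(s_0)$, either because $i<k+L$ or by (4.2). With the nonincreasing function $h(u)=\psi(u)/u$, we obtain
$$\frac{\log\{F(s_1)/F(s_0)\}}{h(F(s_0))}\le s_1-s_0\le\beta d_i\le\frac{C\beta E_i}{i\,h(u_i)}\le\frac{C\beta E_i}{i\,h(F(s_0))}.$$
By (b), therefore,
$$\log\{F(s_1)/F(s_0)\}\le C\beta\,\frac{\log(k+1)}{k}. \tag{4.4}$$

If $k<K$, apply (4.4) to interval (ii), using $\beta\le C/E_k$ and (b). This gives $\Lambda/4\le C\log^3(k+1)\le C\Lambda^{3/4}$, which is false. So $k$ is central.

Interval (i) now gives $\beta\ge ck/\Lambda$, and hence $E_k\le M/k$. By (d), $E_{k\pm1}>M^2/k$. So $z_k-z_{k-1}$ and $z_{k+2}-z_{k+1}$ are both at least $cM^2\Delta_k/\Lambda$, which is of larger order than $M\Delta_k$. It follows that $v_{k-1}\le u_k-M/n$ and $v_{k+2}\ge u_{k+1}+M/n$. By (4.3) and Lemma 2, the fit is two-point. ∎

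**Lemma 7:** There is an $\alpha_0$ such that, on $\Omega_n$, no stationary point has $\beta\le\beta_0$ and $|\alpha|\ge\alpha_0$.

*Proof:* By reflection take $\alpha\ge\alpha_0$. The constants below do not depend on $\alpha_0$. Since $z_j-Y_j$ is an affine function of $z_j$, the terms $V_j=w_j(z_j-Y_j)$ sum to zero by (2.1).

Let $\mathcal I$ be the set of $j$ with $V_j<0$. For $j\in\mathcal I$ the point $z_j$ lies between $Y_j$ and $q_j$. Hence, by (a),
$$|V_j|\le C\min(u_j,1-u_j)^2,\qquad |\alpha+(\beta-1)Y_j|\le C. \tag{4.5}$$
For $n/4\le j\le n/2$ we have $z_j\ge\alpha-C$. For large $\alpha_0$ these $j$ therefore satisfy $v_j-u_j\ge1/4$ and $z_j-Y_j\ge1$, so that $V_j>0$. Thus $\mathcal I$ is nonempty, and (4.5) excludes $\beta=1$.

Suppose that $\beta<1$. Then $Y_j\ge\alpha-C$ on $\mathcal I$. Let $k=\min\mathcal I$ and $\delta=1-u_k$, which is small when $\alpha_0$ is large. The negative terms total at most $Cn\delta^3$ in absolute value. For $n/4\le j\le n/2$, the point $z_j$ lies between the mode of $f$ and $z_k$, so $f(z_j)\ge f(z_k)\ge c\delta$. These terms total at least $cn\delta$, a contradiction.

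Suppose that $\beta>1$. Then $Y_j\le-(\alpha-C)/\beta_0$ on $\mathcal I$. Let $k=\max\mathcal I$ and $\delta=u_k$, which is again small. The negative terms again total at most $Cn\delta^3$.

Put $y_0=-\alpha/\beta$, and let $C_1$ bound all the $|Y_j-q_j|$. Since $z_k<0$, we have $Y_k<y_0$, and so $\delta_1=F(y_0+C_1)\ge\delta$. Also $\delta_1$ is small. At least $n\delta$ indices have $u_j\in[\delta_1,4\delta_1]$. Since $f/F\ge c$ in the left tail, these satisfy $y_0\le Y_j\le y_0+C$, and hence $0\le z_j\le C\beta_0$. Each of them has $V_j\ge c$, and we again have a contradiction. ∎

**Theorem 2:** Assume (LC) and (T), and let $G$ belong to the projection model. With probability tending to one, $W$ has a unique global minimizer and every other stationary point is two-point. Consequently:

(i) the number of local minima converges in distribution to $1+\text{Poisson}(\lambda)$;

(ii) for each $\delta\in(0,1/3)$, with probability tending to one, the MDE is the only stationary point with $W\le(1/3-\delta)n$.

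*Proof:* By Lemmas 6 and 7, it remains to consider the rectangle $[-\alpha_0,\alpha_0]\times[0,\beta_0]$. The functions $f$ and $f'$ are bounded and continuous, $F$ has finite variance, and $\max|U_j-u_j|\to0$. By the uniform law of large numbers, $W/n$ converges in probability, in $C^2$ of the rectangle, to
$$J(\alpha,\beta)=\int\{F(\alpha+\beta x)-F(x)\}^2\,dF(x).$$
At a stationary point of $J$,
$$\int\{F(\alpha+\beta x)-F(x)\}\,f(\alpha+\beta x)\,(\alpha+\beta x-x)\,dF(x)=0 .$$
The integrand is nonnegative, so $(\alpha,\beta)=(0,1)$. The Hessian there is $2\int f^2\,(1,x)'(1,x)\,dF$, which is positive definite. With probability tending to one, then, $W$ has exactly one stationary point in the rectangle, and $W=o_P(n)$ at that point.

For a fixed sample, let $(\mu,\sigma)$ leave every compact subset of the half-plane. Every limit of $(v_1,\dots,v_n)$ is either constant or a step from 0 to 1 with at most one intermediate value. At such limits $W\ge cn$, so the infimum of $W$ is attained at a stationary point. By Theorem 1 it is the one in the rectangle, and (i) and (ii) follow. ∎

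## 5. Mixtures of Normal Distributions

We now take $F=\Phi$ and consider the five-parameter criterion

$$W=\sum_j\Big\{p\,\Phi\Big(\frac{Y_j-\mu_1}{\sigma_1}\Big)+(1-p)\,\Phi\Big(\frac{Y_j-\mu_2}{\sigma_2}\Big)-u_j\Big\}^2 .$$

The data come from $G(x)=p_0\Phi(x/a)+(1-p_0)\Phi(x-b)$. This is the form simulated by Woodward, Parr, Schucany and Gray (1983), although we require $a$ and $b$ to be large.

**Theorem 3:** For each $p_0\in(0,1)$ there are $\delta>0$ and $a_0$ such that the following holds whenever $a>a_0$ and $b>b_0(p_0,a)$. Let $N_n'$ be the number of local minima at which $\delta<p<p_0-\delta$ and the first component is a two-point fit in the left tail of the sample. Then, for every $r$,
$$\liminf_{n\to\infty}P(N_n'\ge r)\ge P\{\text{Poisson}(\pi/4+1-\sqrt2)\ge r\}.$$
In particular, $\liminf P(N_n'\ge1)>.3$.

*Proof:* Let $\zeta=(p,\mu,\sigma)$, $H_\zeta(x)=\Phi((x-b-\mu)/\sigma)$, and
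$$J_b(\zeta)=\int\{p+(1-p)H_\zeta-G\}^2\,dG .$$
Put $G_0=p_0+(1-p_0)\Phi$. As $b\to\infty$, $J_b$ converges uniformly on compact sets to
$$J_\infty(\zeta)=\int_0^{p_0}(p-u)^2du+(1-p_0)\int\Big\{p+(1-p)\Phi\Big(\frac{x-\mu}{\sigma}\Big)-G_0(x)\Big\}^2d\Phi(x),$$
which does not depend on $a$.

We first locate the minimizers of $J_\infty$. Compactify its domain by allowing $p\in[0,1]$ and by adding the constants and the unit steps as limits of $\Phi((x-\mu)/\sigma)$. At $(p_0,0,1)$ the value is $p_0^3/3$, and the derivative in $p$ is $p_0^2>0$. The first integral alone is at least $p_0^3/3$ if $p=0$ or $p\ge p_0$. So every minimizer has $0<p<p_0$.

A minimizer is not a constant. The best constant makes the fitted value $(1+p_0)/2\in(p,1)$, and a small positive slope then reduces $J_\infty$. Nor is a minimizer a step. An optimal step location $x_0$ satisfies $G_0(x_0)=(1+p)/2$, and smoothing the step with a small $\sigma$ changes $J_\infty$ by
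$$\sigma(1-p_0)(1-p)^2\,\Phi'(x_0)\int\{(\Phi(z)-\tfrac12)^2-\tfrac14\}\,dz+o(\sigma)<0 .$$

Hence there is a compact set $\mathcal C\subset(\delta,p_0-\delta)\times\mathbb R\times(0,a_0]$ such that the minimum of $J_\infty$ over $\partial\mathcal C$ exceeds its minimum over $\mathcal C$. Fix $a>a_0$, and take $b$ so large that the same is true of $J_b$. Since $\sigma\le a_0<a$, both $H_\zeta/G$ and $H_\zeta'/g$ tend to 0 as $x\to-\infty$, uniformly on $\mathcal C$.

Now let $n^\gamma\le k\le n^{1-\gamma}$, and suppose that $\Omega_n\cap D_k^+(1+3\eta)$ occurs. Note that then $E_k\le1$. For $\zeta\in\mathcal C$ and $j=k,k+1$, put
$$\tilde u_j=\{u_j-(1-p)H_\zeta(Y_j)\}/p,\qquad \tilde q_j=Q(\tilde u_j),\qquad \tilde\Delta=\tilde q_{k+1}-\tilde q_k .$$
Uniformly in $\zeta$ and $k$, we have $\tilde u_k\sim u_k/p$ and $\tilde u_{k+1}-\tilde u_k\sim1/(np)$. Since $\psi(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$, it follows that $\tilde\Delta\sim\Delta_k$ and $\tilde q_k-q_k\to0$. On the other hand, $q_k-\ell_k^+$ and $r_k^+-q_{k+1}$ tend to infinity in this range of $k$.

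Write $z_j=(Y_j-\mu_1)/\sigma_1$ and $(\mu_2,\sigma_2)=(b+\mu,\sigma)$. Use the coordinates $(\zeta,x,y)$, where $z_k=\tilde q_k+x\tilde\Delta$ and $z_{k+1}=\tilde q_{k+1}+y\tilde\Delta$. By the preceding estimates, (3.5) holds on $\mathcal C\times[-\eta,\eta]^2$. Put
$$W_k(\zeta)=\sum_{j\ne k,k+1}\{p\,1_{\{j>k\}}+(1-p)H_\zeta(Y_j)-u_j\}^2 .$$
The residuals in this sum are $O(k/n)$ for $j<k$ and are bounded for $j>k+1$. The tail bounds in the proof of Lemma 5 therefore give, uniformly,
$$W=W_k(\zeta)+\{x^2+y^2+o(1)\}/n^2 .$$

Also $W_k/n\to J_b$ in probability, uniformly in $k$ and $\zeta$. So a minimizer of $W$ over $\mathcal C\times[-\eta,\eta]^2$ does not have $\zeta\in\partial\mathcal C$. Nor does it have $(x,y)$ on the boundary of the square, since moving to $(\zeta,0,0)$ would reduce $W$. It is thus a local minimum of the required kind, and different $k$ give different minima.

Apply Lemma 3 and let $\varepsilon,\eta,\gamma\to0$. The Poisson mean tends to $I(1/2)$ with $\rho=1/2$, which equals $\pi/4+1-\sqrt2$. ∎

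## 6. Concluding Remarks

Our results are consistent with the reliable convergence seen by Woodward and Eslinger (1983). At any fixed starting value, $W/n$ has a limit below $1/3$. Indeed, $F(\alpha+\beta Q(u))$ is an average of the indicators $1_{\{u>s\}}$ with $0<s<1$, and each of these has squared $L^2$ distance $\{s^3+(1-s)^3\}/3<1/3$ from $u$. Under the conditions of Theorem 2, with probability tending to one, a descent method from a fixed start can therefore reach no stationary point other than the MDE. This is so even though, in the normal model, more than half of all large samples have a spurious minimum.

In location-scale models, the spurious minima can be removed by changing the distance. Under (LC), the Anderson–Darling statistic is a constant plus a positive combination of the terms $-\log F(z_j)$ and $-\log(1-F(z_j))$. It is therefore convex in $(\alpha,\beta)$, by the argument that Pratt (1981) used for likelihoods.

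Several questions remain. We have proved no rate of convergence, so Table 1 may be only a rough guide at moderate sample sizes. Theorem 3 is a lower bound, and it does not cover equal variances or heavily overlapping components. Heavy-tailed projection models, and the three-parameter Weibull components of Woodward, Gunst, Lindsey and Gray (1983), also lie outside our conditions.
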